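# Learning Unwitnessed Dynamics from Partial Examples

Claude

*Autonomous unpublished manuscript*

The chapter *Inductive Learning from Partial Examples* learns a rule from the occasions on which the observations settle its truth value. Its Example 7.11 exposes a limit of this approach. The frame axioms of a planning domain concern objects that are out of sight, so they are generally not witnessed, and the chapter's methods do not learn them.

This paper asks which dynamics can be learned nonetheless. An agent knows its actions and the starting values of some variables. It sees nothing more of those variables, and must then predict a sensor reading. Each action transforms each variable by an unknown map from a fixed finite monoid $M$. The learner may use any hypothesis representation.

We set up the task in Section 1, and in Section 2 we classify monoids by a linear-algebraic test. In Section 3 we show that if $M$ is *transparent* modulo some prime, then a polynomial-time learner makes only polynomially many observed mistakes on sensors of bounded arity. This holds under arbitrary masking, however long the variables stay hidden. In Section 4 we show that *opaque* monoids cannot be learned efficiently, assuming local pseudorandom generators. Neither can monoids with subgroups of two different prime orders, assuming the hardness of learning with rounding modulo a composite.

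These cases include every monoid with at most one "period" and every monoid generated by idempotent maps and permutations. For all such monoids, transparency is therefore necessary and sufficient under the two assumptions. We do not show that the cases include every monoid. Finally, in Section 5, we allow sensors that are arbitrarily long conjunctions. There, under the first assumption alone, we classify every monoid.

## 1 Trajectories with hidden variables.

**Definition 1 (Types and Effect Tables)** A *type* is a set $M$ of maps from a finite set $Q$ to itself that contains the identity $1$ and is closed under composition. We write $qm$ for the image of $q$ under $m$, and $mm'$ for "first $m$, then $m'$."

An *effect table* for $n$ actions and $\ell$ variables gives an element $e(a,v)\in M$ for each action $a$ and variable $v$. We put $N=n\ell$. For a word $w=a_1\cdots a_t$ of actions, we put $e_v(w)=e(a_1,v)\cdots e(a_t,v)$.

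**Example 1:** In STRIPS, $Q=\{0,1\}$ and $M=\{1,\mathrm{set}_0,\mathrm{set}_1\}$. The frame axioms record which actions cannot make a variable true, and which cannot make it false. Other types describe toggles, fuel gauges, or assignments conditioned on the variable's present value. An effect that also depends on an observed context, such as the agent's room, is handled by counting each action–context pair as an action.

**Definition 2 (Learning Dynamics)** A *query* of arity $r$ consists of a word $w$ of at most $T$ actions, variables $v_1,\dots,v_r$, starting values $q_1,\dots,q_r$, and a *sensor* $g:Q^r\to\{0,1\}$. Its *reading* is
$$g\big(q_1e_{v_1}(w),\dots,q_re_{v_r}(w)\big).$$
A partial example shows the query and hides the values that the variables subsequently take. The masking process decides whether the reading is shown. A prediction has a *consistency conflict* if the reading is shown and differs from it.

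The type $M$ is *efficiently learnable* if for each $r$ there is an algorithm with the following guarantee, for every effect table, distribution on queries, and masking process. In time polynomial in $N,T,1/\epsilon,1/\delta$, and with probability $1-\delta$, it returns a polynomial-time predictor that never abstains and has a consistency conflict with probability at most $\epsilon$.

Throughout, $M$ and $r$ are fixed, and exponents may depend on them. We forbid abstention because a hypothesis that consulted the hidden values could otherwise abstain on every example.

## 2 Transparency, opacity, and periods.

Elements $x,y\in M$ lie in the same *component* if $xM=yM$. These are Green's $\mathcal R$-classes. As a word grows, its product moves through the components, and it never returns to one it has left. We also consider the components of the opposite monoid $M^{\mathrm{op}}$. When we work in one of those, all products are taken in $M^{\mathrm{op}}$.

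Fix a component $R$. A *congruence* is an equivalence relation $\theta$ on $R$ such that $x\,\theta\,y$ and $xm,ym\in R$ imply $xm\,\theta\,ym$. Write $[x]$ for the basis vector of $\mathbb Z^R$ indexed by $x$. Let $B(\theta)$ be the subgroup generated by the vectors
$$[x]-[y]-[xm]+[ym]\qquad (x\,\theta\,y,\quad m\in M,\quad xm,ym\in R).\tag{1}$$
Modulo $B(\theta)$, an effect displaces equivalent elements equally.

Let $p$ be a prime or $0$. Starting from the relation $\theta_0$ that holds for all pairs, define
$$x\,\theta_{i+1}\,y\iff [x]-[y]\in B(\theta_i)+p\,\mathbb Z^R.\tag{2}$$
If $\theta_i$ is a congruence, then every vector in $B(\theta_i)$ has coefficient sum zero on every $\theta_i$-class. Hence $\theta_{i+1}\subseteq\theta_i$, and (1) shows that $\theta_{i+1}$ is again a congruence. The sequence thus stabilizes within $|R|$ steps. We call its limit $\sim_p$.

**Definition 3 (Transparency, Opacity, and Periods)** A pair $(x,y)$ of distinct elements of a component $R$ is *critical* if either

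- (i) $xm\in R$ and $ym\notin R$ for some $m\in M$, or
- (ii) $y=mx$ for some $m\in M$.

In what follows, components of both $M$ and $M^{\mathrm{op}}$ are included.

- For a prime $p$, $M$ is *$p$-transparent* if no critical pair has $x\sim_p y$.
- $M$ is *opaque* if some critical pair has $x\sim_0 y$.
- A prime is a *period* of $M$ if it divides the order of some difference $[x]-[y]$ that has finite order in $\mathbb Z^R/B(\theta_i)$, where $\theta_i$ is a stage of (2) for $p=0$.

Each of these conditions can be checked from the multiplication table by integer linear algebra.

Our negative results use two assumptions. The first concerns Goldreich's generator. Applebaum and Lovett (2016) conjecture a stronger statement, with $\nu^{\Omega(k)}$ outputs.

**Assumption A (Local Generators)** For every constant $C$ there are $k$ and $f:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $\sigma\in\{0,1\}^\nu$, and $\lceil\nu^{C\sqrt k}\rceil$ independent uniform $k$-tuples $I$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $f(\sigma_I)$ from independent uniform bits with advantage greater than $1/3$.

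**Assumption B (Rounding Modulo a Composite)** For any distinct primes $p,p'$ there is a map $g:\mathbb Z_{pp'}\to\{0,1\}$ such that the functions $z\mapsto g(\langle\sigma,z\rangle)$ on $\{0,1\}^n$, for $\sigma\in\mathbb Z_{pp'}^n$, are not PAC-learnable in polynomial time with any polynomial-time hypotheses.

For $pp'=6$, Assumption B follows from the conjectured security of a weak pseudorandom function of Boneh et al. (2018). For other pairs it is the analogous statement.

**Theorem 4 (Classification of Unwitnessed Dynamics)** *Let $M$ be a type.*

1. *If $M$ is $p$-transparent for some prime $p$, then $M$ is efficiently learnable. Moreover, for each $r$, a deterministic online learner takes polynomial time per query and has at most $N^{O(1)}$ consistency conflicts in total, for any sequence of queries and any masking. This bound is independent of $T$.*
2. *If $M$ is opaque, then under Assumption A it is not efficiently learnable.*
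3. *If $M$ contains groups of two different prime orders, then under Assumption B it is not efficiently learnable. (The identity of such a group may be any idempotent of $M$.)*
4. *One of these three cases applies if $M$ has at most one period, or if every period is the order of a group in $M$. The latter holds whenever $M$ is generated by idempotent maps and permutations.*

*Hence, under Assumptions A and B, a type as in part 4 is efficiently learnable if and only if it is $p$-transparent for some prime $p$. For types with at most one period, Assumption A suffices. The negative results hold even if every reading is shown.*

Part 4 follows from the next two lemmas. The first handles types with at most one period. A type with two periods that are both orders of groups in $M$ falls under part 3.

**Lemma 5** *If no prime other than $p$ is a period of $M$, then $M$ is $p$-transparent or opaque.*

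**Proof** It suffices to show that ${\sim_p}\subseteq{\sim_0}$ on each component. Let $A$ be the group generated by the differences $[x]-[y]$ with $x\sim_p y$, and let $B=B(\sim_p)\subseteq A$. Since (2) has stabilized, $A\subseteq B+p\mathbb Z^R$. Now $A$ consists of the vectors with sum zero on every class, so $A\cap p\mathbb Z^R=pA$. Thus $A=B+pA$. The finitely generated abelian group $A/B$ is therefore finite, of order prime to $p$.

Let $\theta_i$ be the sequence defining $\sim_0$, and suppose that ${\sim_p}\subseteq\theta_i$. Then $B\subseteq B(\theta_i)$. So if $x\sim_p y$, the order of $[x]-[y]$ modulo $B(\theta_i)$ is finite and prime to $p$. By hypothesis this order is $1$, which means that $x\,\theta_{i+1}\,y$. The claim follows by induction. □

**Lemma 6** *If $M$ is generated by idempotent maps and permutations, then every period divides the order of the group $\Gamma$ of permutations in $M$.*

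**Proof** Fix a component $R$ of $M$ or $M^{\mathrm{op}}$, and take $p=0$ in (2). Suppose that $u^2=u$ and $x,xu\in R$. If $x\,\theta_i\,xu$, then (1) with $m=u$ gives $[x]-[xu]\in B(\theta_i)$. By induction this holds for every $i$.

Conjugates of idempotents are idempotent, so every element of $M$ is some $\gamma\in\Gamma$ followed by idempotents. Given $x,y\in R$, we therefore have $[y]\equiv[x\gamma]$ modulo $B(\theta_i)$ for some $\gamma\in\Gamma$.

If $[x]-[y]$ has finite order, then comparing class sums gives $x\,\theta_i\,x\gamma$. By (1), $[x]-[x\gamma]\equiv[x\gamma^j]-[x\gamma^{j+1}]$ for all $j$. Summing over $0\le j<|\Gamma|$ gives $|\Gamma|([x]-[y])\equiv0$. □

By Cauchy's theorem, each such period is the order of a subgroup of $\Gamma$. This completes part 4.

**Example 2:** Take all four maps on $\{0,1\}$, so that actions may set, clear, or toggle a variable. The only critical pairs lie in the component $\{1,\mathrm{flip}\}$. There $B(\theta_0)$ is generated by $2([1]-[\mathrm{flip}])$, so the type is $2$-transparent.

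**Example 3:** Take a counter on $\{0,\dots,K\}$ with saturating increment and decrement. A nonconstant element translates an interval by some offset and clamps the values outside it. Offsets add when the product is nonconstant, and they distinguish the elements of a component. So in these components, distinct elements have differences of infinite order. Components of constant maps have no critical pairs, and all their differences lie in $B(\theta_0)$. The type thus has no periods and is not opaque. By Lemma 5 it is $p$-transparent for every $p$.

**Example 4:** Let $M$ be a $p$-group. A congruence $\theta$ partitions $M$ into the cosets $Hx$ of a subgroup. If $H\ne1$, choose a nonzero homomorphism $\chi:H\to\mathbb Z_p$, and coset representatives $t$. The linear map $[ht]\mapsto\chi(h)$ vanishes on $B(\theta)+p\mathbb Z^R$, so (2) strictly refines $\theta$. Hence $\sim_p$ is equality, and $M$ is $p$-transparent.

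**Example 5:** Take the strictly increasing partial maps on $\{0,1,2\}$, with undefined values sent to an absorbing failure value. The maps with domain $\{0\}$ form a component, whose elements we name by their images. The effect $(0,1)\mapsto(0,2)$ puts $[2]-[1]$ in $B(\theta_0)$, and the effect $(0,2)\mapsto(1,2)$ puts $[0]-[1]$ there. So $\sim_0$ relates all three elements. The pair $(0,1)$ is critical, so this type is opaque. This is so even though every successful action can be undone and $M$ contains no nontrivial group.

## 3 Learning transparent dynamics.

Fix a prime $p$. We work with polynomials over $\mathbb F_p$ in unknowns $X_{a,v,m}$. An effect table sets $X_{a,v,m}$ to $1$ if $e(a,v)=m$, and to $0$ otherwise. We first show that the $\sim_p$-class of a product has bounded degree for as long as the product stays in its component.

**Lemma 7** *There is a constant $d$ with the following property. Given a component $R$, an element $x\in R$, a $\sim_p$-class $C$, a variable $v$ and a word $w$, we can compute in polynomial time a polynomial of degree at most $d$ that equals $\mathbf 1[xe_v(w)\in C]$ on every table with $xe_v(w)\in R$.*

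**Proof** We prove this for the classes of $\theta_i$, by induction on $i$. For $i=0$ we use the constant $1$. Suppose that degree $d_i$ suffices for $\theta_i$. Let $V=\mathbb Z^R/(B(\theta_i)+p\mathbb Z^R)$, a vector space of dimension at most $|R|$.

For a $\theta_i$-class $C'$ and $m\in M$, choose $y\in C'$ with $ym\in R$, and put $\Delta(C',m)=[ym]-[y]\in V$. By (1), the choice of $y$ does not matter. If there is no such $y$, put $\Delta(C',m)=0$.

Write $w=a_1\cdots a_t$ and $x_j=xe_v(a_1\cdots a_j)$. If $x_t\in R$, then every $x_j$ is in $R$, and in $V$ we have
$$[x_t]=[x]+\sum_{j=1}^t\sum_{C',m}\mathbf 1[x_{j-1}\in C']\;X_{a_j,v,m}\;\Delta(C',m).$$
The coordinates of this vector are thus given by polynomials of degree at most $d_i+1$. The $\theta_{i+1}$-classes are the nonempty fibers of the map $R\to V$. The indicator of a point $c\in V$ is $\prod_l(1-(\xi_l-c_l)^{p-1})$ in the coordinates $\xi_l$. So degree $d_{i+1}=|R|(p-1)(d_i+1)$ suffices.

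There are at most $|R|$ stages, and each polynomial has $N^{O(1)}$ coefficients. □

A *polynomial decision list* is a sequence $(P_1,b_1),\dots,(P_t,b_t)$ of polynomials and outputs, with $P_t=1$. On a given table it outputs $b_j$ for the first $j$ with $P_j\ne0$.

These lists compose. If entry $j$ is to be followed by a second list, we replace that entry by the entries $(P_jP,b)$, where $(P,b)$ runs through the second list. So a procedure that adaptively evaluates a bounded number of lists, each of bounded degree and polynomial length, is itself such a list.

**Lemma 8** *If $M$ is $p$-transparent, then from a query of arity $r$ we can construct, in polynomial time, a polynomial decision list of bounded degree that outputs its reading on every table.*

**Proof** It suffices to give a procedure that finds $e_v(w)$ by evaluating a bounded number of lists.

We first scan from the left, starting with the empty prefix. Suppose that we know the exact product $x$ of the current prefix, and let $R$ be its component. No critical pair of kind (i) lies within a $\sim_p$-class. So for $y\in R$, whether $ym$ leaves $R$ depends only on $m$ and the class of $y$. For each later position $j$, use Lemma 7 to form
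$$E_j=\sum_{(C,m):\ Cm\cap R=\emptyset}\mathbf 1[e_v(a_1\cdots a_{j-1})\in C]\;X_{a_j,v,m}.$$
Provided the product has not left $R$ earlier, $E_j$ indicates whether it leaves at position $j$. Hence one list finds the first exit, or reports that there is none.

If there is an exit at $j$, we find $e_v(a_1\cdots a_{j-1})$ by a recursive call, and $e(a_j,v)$ by a list of degree one. We then resume the scan after position $j$. After fewer than $|M|$ exits we know the component of $e_v(w)$, and one more list gives its $\sim_p$-class.

The same scan from the right, in $M^{\mathrm{op}}$, finds the set $Me_v(w)$. Two distinct elements with the same component, the same class, and the same set $Mx$ would form a critical pair of kind (ii). Transparency excludes this, so $e_v(w)$ is determined.

It remains to bound the depth of the recursion. If $xm$ is outside the component of $x$, then $MxmM\subsetneq MxM$. Indeed, suppose that $x=uxmu'$. Then $x=u^cx(mu')^c$ for every $c\ge1$. Choosing $c$ so that $(mu')^c$ is idempotent gives $x=x(mu')^c\in xmM$, a contradiction. The same argument applies in $M^{\mathrm{op}}$.

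So the product found by a recursive call generates a strictly larger two-sided ideal than the product found by its caller. The depth is at most $|M|$, and the total number of lists evaluated is bounded in terms of $M$. When we compose the lists, we cut off branches that exceed this bound, since no table follows them. □

> **Algorithm 1: Elimination for unwitnessed dynamics**
>
> Maintain a linear space $Z$ of polynomials, initially $\{0\}$. On each query:
>
> 1. Construct the list $(P_1,b_1),\dots,(P_t,b_t)$ of Lemma 8.
> 2. Predict $b_j$, for the least $j$ with $P_j\notin Z$.
> 3. If the reading is shown and differs from $b_j$, replace $Z$ by $Z+\mathbb F_pP_j$.

**Proof of Theorem 4, part 1** We claim that every member of $Z$ vanishes on the true table. While this holds, $1\notin Z$, so a prediction is always made. The entries before $P_j$ vanish, so the prediction can be wrong only if $P_j$ vanishes too. Thus step 3 preserves the claim.

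Each conflict increases the dimension of $Z$. If the lists have degree at most $d'$, the number of conflicts is therefore at most $J=(N|M|+1)^{d'}$. Each step takes polynomial time, by Gaussian elimination.

To meet Definition 2, we run the algorithm until it passes $\lceil\epsilon^{-1}\ln((J+1)/\delta)\rceil$ consecutive examples without a conflict. At most $J+1$ predictors occur. One whose conflict probability exceeds $\epsilon$ passes with probability at most $\delta/(J+1)$. □

We also obtain a guarantee for hidden readings. Suppose that each reading is shown with probability at least $\eta$, given the past and the current query. Then each wrong prediction becomes a conflict with probability at least $\eta$. The expected number of wrong predictions, seen or unseen, is thus at most $J/\eta$.

**Example 6:** For a single STRIPS variable $v$ there is a simpler list. Run through the actions $a$ of $w$ from last to first, listing $(X_{a,v,\mathrm{set}_0},0)$ and $(X_{a,v,\mathrm{set}_1},1)$, and end with the starting value. Each conflict then proves that some action does not make $v$ false, or does not make it true. That is exactly the information in a frame axiom, and it is obtained without witnessing one. There are at most $2n$ conflicts per variable.

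## 4 Non-learnability for arbitrary hypotheses.

**Definition 9 (Local Programs)** A *$D$-local program* on $k$ bits is a sequence $W$ of instructions $(U,m)$, where $m\in M$ and $U\subseteq\{0,1\}^k$ is a subcube with at most $D$ fixed coordinates. Its value $W(z)$ is the product, in order, of those $m$ whose subcube contains $z$.

We will show that over an opaque type, $O(\sqrt k)$-local programs compute every function of $k$ bits. The main task is to treat one input differently from all the others. Each instruction affects a large subcube, and meanwhile no input may be allowed to leave the component.

Fix a component $R$, and write $\sim$ for $\sim_0$. Since (2) has stabilized,
$$x\sim y\implies [x]-[y]\in B(\sim).\tag{3}$$
We first turn this algebraic identity into a sequence of legal steps on a small cube. Consider a labelling of the vertices of a cube by elements of $R$. An *edge move* chooses an edge with labels $x\sim x'$, and an element $m$ with $xm,x'm\in R$. It replaces the two labels by $xm$ and $x'm$.

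**Lemma 10** *There is a constant $s$ such that the following holds in every cube of dimension at least $s$. Let $c$ be a vertex and let $b\sim y$. Then edge moves turn the constant labelling $b$ into the labelling with $y$ at $c$ and $b$ elsewhere. They also turn the latter into the former.*

**Proof** Regard each vertex as either empty, with label $b$, or occupied by a *token* bearing its label. A token may itself bear $b$. Call a vertex *even* if its distance from $c$ is even, and *odd* otherwise.

An edge with equal labels can be given any common label in $R$, because $R$ is a component. So we can create two equal tokens on an empty edge, and destroy two equal adjacent tokens. Suppose that $u,u',u''$ is a path with a token on $u$ alone. By creating a pair on $u'u''$ and destroying the pair on $uu'$, we carry the token to $u''$.

A cube stays connected when fewer vertices than its dimension are removed. So while the number of tokens is less than the dimension, we can carry any token to any empty vertex of its parity. Every vertex then also has an empty neighbor. Hence empty edges exist, and any two tokens of opposite parity can be made adjacent.

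Define the *charge* to be the sum of $[x]$ over the labels of even tokens, minus the same sum over odd tokens. Creating, destroying and carrying tokens all preserve the charge. By (3), we can write
$$[y]-[b]=\sum_{i=1}^t\big([x_im_i]-[y_im_i]-[x_i]+[y_i]\big),$$
with $x_i\sim y_i$ and $x_im_i,y_im_i\in R$. No negative coefficients are needed, since exchanging $x_i$ and $y_i$ negates a term.

Begin with one token $b$ at $c$. For each $i$, create a pair of tokens $x_i$ and a pair of tokens $y_i$. Make the even $x_i$ adjacent to the odd $y_i$, and apply $m_i$ to their edge. This adds the $i$th term to the charge, so the final charge is $[y]$.

Now destroy equal tokens of opposite parity for as long as possible. Just one token remains. It is even and bears $y$, and we carry it to $c$.

For the converse, begin with a token $y$ at $c$ and use the negated sum. There are never more than $4t+1$ tokens. So $s=4t+2$ suffices, for the largest $t$ needed by any pair. □

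We now pass to labellings $F:\{0,1\}^k\to R$. Put
$$h=\lceil\sqrt k\,\rceil,\qquad D=s+2h+1.$$
A *move* chooses a subcube with at most $D$ fixed coordinates and multiplies all its labels by one element of $M$, provided that they all stay in $R$. Choose a representative for each $\sim$-class, and write $\bar x$ for the representative of $x$. We write $u_S$ for the restriction of $u$ to the coordinates in $S$.

The next lemma is set up for an induction. Points whose coordinates from $j$ onward are all zero may carry arbitrary labels, left there by unfinished steps. The other points of $K$ carry a simple background $\beta$.

**Lemma 11** *Let $j\le k$. Let $\Phi$ and $L$ be disjoint subsets of $\{1,\dots,j-1\}$, and let $S\subseteq L$, where*
$$|\Phi|+|S|=s+h,\qquad |L\setminus S|\le h,\qquad h|\Phi|+|L\setminus S|\le j.\tag{4}$$
*Let $K$ be a subcube whose fixed coordinates are $\Phi$, and let $c\in\{0,1\}^S$. Let $\beta$ map $\{0,1\}^L$ to representatives, taking a single value $b$ on all assignments that extend $c$. Suppose that*
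$$F(u)=\beta(u_L)\quad\text{for all }u\in K\text{ with }u_{\ge j}\ne0.$$
*For $y\sim b$, let $F'$ be obtained from $F$ by putting the label $y$ on*
$$P=\{u\in K: u_S=c,\ u_j=1,\ u_{>j}=0\}.$$
*Then moves turn $F$ into $F'$, and also $F'$ into $F$.*

**Proof** We use downward induction on $j$, treating both directions together. By (4), $|\Phi|\le k/h\le h$, so $|S|\ge s$. Let $H=K\cap\{u_j=1\}$.

*Clearing $H$.* For each assignment $\alpha$ to $L$ that does not extend $c$, the labelling is constant on $H\cap\{u_L=\alpha\}$. This subcube has $|\Phi|+|L|+1\le D$ fixed coordinates, so one move relabels it $b$. Afterwards, all of $H\setminus P$ has label $b$.

*Representing a small cube.* For $\gamma\in\{0,1\}^S$, split $H\cap\{u_S=\gamma\}$ into two parts. Its *core* consists of the points with $u_{>j}=0$, and its *halo* is the rest. Say that a labelling *represents* $\lambda:\{0,1\}^S\to R$ if it agrees with $F$ outside $H$ and, for each $\gamma$, equals $\lambda(\gamma)$ on the core and $\overline{\lambda(\gamma)}$ on the halo.

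Our present labelling represents one of the two labellings in Lemma 10. If we can simulate edge moves, then we can reach a representation of the other. We then finish by relabelling each cleared subcube from $b$ back to $\beta(\alpha)$.

*Simulating an edge move.* Suppose that the move applies $m$ to an edge in direction $d\in S$, with labels $x\sim x'$. The cores and halos of the two endpoints form a subcube $E$ with $|\Phi|+|S|\le D$ fixed coordinates. Both halos have label $\bar x$, and their union is partitioned by the sets
$$P_i=\{u\in E:u_i=1,\ u_{>i}=0\}\qquad(j<i\le k).$$
We do the following.

- (a) For $i=j+1,\dots,k$, relabel $P_i$ from $\bar x$ to $x$.
- (b) Apply $m$ to $E$. This is a move, since all labels on $E$ are now $x$ or $x'$.
- (c) For $i=k,\dots,j+1$, relabel $P_i$ from $xm$ to $\overline{xm}$.

Since $xm\sim x'm$, the result represents the outcome of the edge move. When $j=k$, steps (a) and (c) are empty, which gives the base case.

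It remains to justify each relabelling of $P_i$ by the induction hypothesis at index $i$. Let $\lambda$ be the labelling of the small cube before the edge move in step (a), and after it in step (c). All cores, and all $P_{i'}$ with $i'<i$, satisfy $u_{\ge i}=0$. By the order of the relabellings, every $P_{i'}$ with $i'>i$ carries the appropriate representative. So on $K\cap\{u_{\ge i}\ne0\}$, apart from $P_i$ itself, the label of $u$ is
$$\beta(u_L)\ \text{ if }u_j=0,\qquad\qquad \overline{\lambda(u_S)}\ \text{ if }u_j=1.$$
This is our new background, and it is constant on $E$. There are two cases.

- If $|L\setminus S|<h$, use the subcube $K$, with $L'=L\cup\{j\}$ and $S'=(S\setminus\{d\})\cup\{j\}$. Then $|L'\setminus S'|=|L\setminus S|+1\le h$.
- If $|L\setminus S|=h$, use the subcube $H$, with $\Phi'=\Phi\cup\{j\}$, $L'=S$ and $S'=S\setminus\{d\}$. Then $|L'\setminus S'|=1$.

In either case, the background on the chosen subcube depends only on $L'$, and $P_i$ has the required form. The sum $|\Phi|+|S|$ is unchanged. The quantity $h|\Phi|+|L\setminus S|$ increases by exactly one, so it is at most $j+1\le i$. Thus (4) holds, and the induction hypothesis applies. □

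**Theorem 12 (Opaque Types Compute All Functions)** *Let $M$ be opaque. There is a set $Y\subseteq M$ such that every $f:\{0,1\}^k\to\{0,1\}$ has a $(2\sqrt k+O(1))$-local program $W$ with $W(z)\in Y$ exactly when $f(z)=1$.*

**Proof** Reversing a program exchanges $M$ and $M^{\mathrm{op}}$. So we may suppose that a critical pair $x\sim y$ lies in a component $R$ of $M$. Choose $x$ to represent its class, and put $Y=\{m:xm=x\}$.

For each point $u$, we claim that there is a $D$-local program $W_u$ with
$$xW_u(u)=y,\qquad xW_u(z)=x\quad(z\ne u).$$
If $k\le s+h$, one instruction suffices. Otherwise, apply Lemma 11 to the constant labelling $x$, with $j=s+h+1$, $\Phi=\emptyset$, and $S=L=\{1,\dots,j-1\}$. Then $P$ is a single point, and the moves are the instructions of the program. Complementing coordinates takes this point to any $u$.

Suppose that the pair is of kind (i), with $xm\in R$ and $ym\notin R$. Choose $m'$ with $xmm'=x$, and append to each $W_u$ an instruction applying $mm'$ to the whole cube. Concatenate these programs over all zeros $u$ of $f$. If $f(z)=1$, each of them returns $x$ to $x$. If $f(z)=0$, the product leaves $R$ at the program for $u=z$, and never returns.

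Suppose that the pair is of kind (ii), with $y=mx$. Then $yW_u(z)=mxW_u(z)=y$ for $z\ne u$. So the concatenation of the $W_u$ over the zeros of $f$ takes $x$ to $x$ if $f(z)=1$, and to $y$ otherwise. □

**Lemma 13** *Let $\mathcal G$ be a class of sensors and $\kappa$ a constant. Suppose that every $f:\{0,1\}^k\to\{0,1\}$ can be written as*
$$f(z)=g\big(q_1W_1(z),\dots,q_tW_t(z)\big),$$
*with $g\in\mathcal G$, values $q_i\in Q$, and $\kappa\sqrt k$-local programs $W_i$. Then under Assumption A, there is no polynomial-time learner for queries with sensors in $\mathcal G$, even if all readings are shown.*

**Proof** Suppose that there is such a learner, and let $c$ be the degree of its running time. Take $k$ and $f$ from Assumption A, with $C=c\kappa+2$.

We use $t$ variables. We introduce an action $(i,I',\alpha,m)$ for each variable $i$, each tuple $I'$ of at most $\kappa\sqrt k$ seed indices, each $\alpha\in\{0,1\}^{|I'|}$, and each $m\in M$. This action applies $m$ to variable $i$ if $\sigma_{I'}=\alpha$. All its other effects are the identity. So a seed $\sigma$ defines an effect table with $N=O(\nu^{\kappa\sqrt k})$.

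Given a $k$-tuple $I$, replace each instruction of each $W_i$ by the action that tests the corresponding indices of $I$, and concatenate the results. We obtain a query of constant length whose reading is $f(\sigma_I)$. Forming it requires no knowledge of $\sigma$.

Run the learner with $\epsilon=\delta=1/10$ on the queries formed from the given tuples, using the given bits as readings. Cut off the learner and its predictor at their time bounds. The learner uses $O(\nu^{c\kappa\sqrt k})$ examples, so at least $\nu$ unused examples remain. Accept if the predictor errs on at most a quarter of $\nu$ such examples.

If the bits are $f(\sigma_I)$, we accept with probability at least $9/10-o(1)$. If they are independent and uniform, we accept with probability $o(1)$. This contradicts Assumption A. □

**Proof of Theorem 4, parts 2 and 3** An element $m$ is determined by the values $qm$ for $q\in Q$. So a sensor of arity $|Q|$ can test whether $W(z)\in Y$. Part 2 now follows from Theorem 12 and Lemma 13.

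For part 3, let $u,u'\in M$ generate groups of distinct prime orders $p,p'$. Represent the entries of $\sigma\in\mathbb Z_{pp'}^n$ by integers in $\{1,\dots,pp'\}$, and put $\sigma_0=pp'$. Take two sets of $|Q|$ variables, starting each set at all the values in $Q$. For $0\le a\le n$, let action $a$ apply $u^{\sigma_a}$ to the first set and $(u')^{\sigma_a}$ to the second.

Encode $z\in\{0,1\}^n$ by action $0$ followed by the actions $a$ with $z_a=1$. The final values determine $\langle\sigma,z\rangle$ modulo $p$ and modulo $p'$. So a fixed sensor of arity $2|Q|$ outputs $g(\langle\sigma,z\rangle)$, and an efficient learner would contradict Assumption B. □

## 5 Long conjunctions of sensors.

So far a sensor has inspected a bounded number of variables. An agent might instead learn only whether an entire $r$-CNF condition holds. Define a *conjunctive query* of width $r$ to be a list of queries of arity $r$ that share their word of actions. Its reading is the conjunction of their readings. The learner's time may be polynomial in the length of the list. In this setting we can classify every type.

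**Theorem 14 (Conjunctive Queries)** *Under Assumption A, a type $M$ is efficiently learnable from conjunctive queries of every fixed width if and only if it is a $p$-group for some prime $p$, possibly trivial. The positive direction is unconditional.*

**Proof** Let $M$ be a $p$-group. By Example 4 and Lemma 7, the failure of the $i$th conjunct is indicated by a polynomial $P_i$ of bounded degree. We run Algorithm 1 on the list $(P_1,0),\dots,(P_t,0),(1,1)$.

For the converse, any $f$ is the conjunction of the tests "$z\ne u$" over its zeros $u$. By Lemma 13, it suffices to implement each such test using bounded arity and $O(\sqrt k)$-local programs.

If $M$ is not a group, it contains an idempotent $m\ne1$. Choose $q$ with $qm\ne q$. The program with the instructions $(\{z_i\ne u_i\},m)$ moves $q$ exactly when $z\ne u$.

Otherwise $M$ is a group with elements of distinct prime orders $p,p'$. Let $\omega$ be the Hamming distance from $z$ to $u$, and let $p^c$ be the least power of $p$ exceeding $\sqrt k$. By Lucas's theorem,
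$$\mathbf 1[\,p^c\text{ divides }\omega\,]\equiv\prod_{i<c}\Big(1-\binom{\omega}{p^i}^{p-1}\Big)\pmod p.$$
The right side is a polynomial in $z$ of degree less than $p^c\le p\sqrt k$. A program over the subgroup of order $p$ computes it, using one instruction per monomial. We do the same for $p'$. The two prime powers have product greater than $k$, so both divide $\omega$ exactly when $z=u$. A sensor of arity $2|Q|$ tests this. □

## Notes

The masking model, consistency conflicts and bounded concealment come from Michael (*Artificial Intelligence*, 2010) and the source chapter, following Rubin (*Biometrika*, 1976). Amir and Chang (*JAIR*, 2008) learn action models exactly from partial observations, concentrating on settings where every feature is observed with some frequency. Le, Juba and Stern (AAAI 2024) learn safe action models under bounded concealment. Gösgens, Jansen and Geffner (arXiv:2605.18627) learn lifted STRIPS domains from traces with little state information. These works seek explicit models in particular action languages. We ask only for prediction, and we let the language vary.

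The closest earlier classification is by Klíma, Tesson and Thérien (*Theory of Computing Systems*, 2007). They determine the complexity of solving systems of equations $w=m$ over each finite monoid, which is the problem of fitting an effect table to fully observed products. Their tractable cases include the STRIPS type, so its tractability is not new. Theorem 4 concerns arbitrary hypotheses and partial readings, and the boundary moves as a result. For instance, fitting a table is NP-hard for every nonabelian group (Goldmann and Russell, *Information and Computation*, 2002), yet all $p$-groups are transparent.

Programs over monoids are due to Barrington and Thérien (*JACM*, 1988). Barrington, Straubing and Thérien (*Information and Computation*, 1990) showed that programs over non-nilpotent groups compute all functions. Gavaldà, Tesson and Thérien (*Information and Computation*, 2006) study the dual learning problem, in which the program is unknown and the assignment is given.

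Several of our tools are borrowed:

- The refinement (2) adapts the computation of pro-$p$ closures by Ribes and Zalesskii (*IJAC*, 1994) and by Margolis, Sapir and Weil (*IJAC*, 2001).
- The scan in Lemma 8 is modelled on the bounded-rank decision trees that Gavaldà and Thérien (STACS 2003) obtain for the variety **DA**. The flattening into a list follows Blum (*IPL*, 1992).
- Algorithm 1 combines the closure method of Helmbold, Sloan and Warmuth (*SICOMP*, 1992) with the linearization used in algebraic attacks (Courtois and Meier, Eurocrypt 2003).
- Lemma 13 follows the method of Daniely and Vardi (COLT 2021, arXiv:2101.08303).
- The two-prime test in Theorem 14 is that of Barrington, Beigel and Rudich (*Computational Complexity*, 1994).

The generator in Assumption A is Goldreich's (ECCC, 2000), and the conjecture we cite is from Applebaum and Lovett (STOC 2016). Assumption A is stronger than the basic assumption of Daniely and Vardi, since it ties the stretch to the locality. Assumption B is based on Boneh, Ishai, Passelègue, Sahai and Wu (TCC 2018).

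We know of no published source for Theorems 4, 12 and 14. Theorem 4 leaves open the types that are not opaque, are not transparent for any prime, and whose groups involve at most one prime. By Lemma 5, any such type has at least two periods.
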